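# Can a symmetric prior match the support vector machine?

Claude

*Autonomous unpublished manuscript*

## Abstract

Voting over a Bayesian posterior is one of the oldest ways to build an ensemble. Its distribution-free guarantees nevertheless fall short of those of the support vector machine, which learns any problem with margin $\gamma$ from $n$ examples with error $1/(n\gamma^2)$. We ask whether a better prior can close this gap. We show that in high dimension, every prior that treats the input coordinates symmetrically has posterior samples with worst-case error $\Omega(\sqrt{\log(n\gamma^2)}/(n\gamma^2))$, and that this rate is tight. The prior may range over arbitrary nonlinear classifiers, so the result covers fully connected Bayesian neural networks of any size, Gaussian processes, sparsity priors and hierarchical mixtures. Voting does not remove the loss: if the members of the ensemble have worst-case error $\varepsilon$, then their majority vote has worst-case error $\Omega(\sqrt{\log(1/\varepsilon)}/(n\gamma^2))$. Finally, we show that symmetry is the cause, by constructing an asymmetric prior that attains the optimal rate.

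## 1 Introduction

The advice to treat indistinguishable possibilities alike goes back to Bernoulli and Laplace. In classification, it tells a learner who knows nothing about the features to use a prior that does not change when they are reordered. Most general-purpose priors follow this advice. Conditioning such a prior on the data produces an ensemble, from which one can draw a single classifier or take a majority vote.

These ensembles have long been compared with the support vector machine (SVM). The Bayes point machine, which approximates their vote, was proposed as an improvement on the SVM and outperformed it in experiments [HGC01]. The worst-case theory is less favorable. On any distribution with margin $\gamma$, the SVM has expected error at most $1/(n\gamma^2)$ [VC74], which is optimal up to a constant. The PAC-Bayesian guarantees for posterior ensembles are larger by a logarithmic factor.

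A lower bound for one Bayesian model would not settle the comparison, since one could always change the kernel, add layers or introduce a hyperprior. We therefore study the following question.

> **Is there any symmetric prior whose posterior learns as fast as the SVM?**

**Lower bounds.** In Section 3 we prove a trade-off between the average error of a posterior ensemble and the error of its vote (Theorem 1). It holds for every prior that is invariant under permutations of the coordinates, and one distribution is hard for all such priors. For rotation-invariant priors, the trade-off already holds in dimension $40n^2$ (Theorem 2). ***As a consequence, the posterior samples of every symmetric prior lose a factor $\sqrt{\log(n\gamma^2)}$ to the SVM. The majority vote loses an unbounded factor whenever the worst-case error of the samples tends to zero.***

**Upper bounds.** In Section 4 we check that the factor $\sqrt{\log(n\gamma^2)}$ cannot be increased. We then construct a prior without symmetry whose samples and vote both attain the rate $1/(n\gamma^2)$ (Theorem 3). ***The SVM is itself symmetric, so the loss arises only when symmetry and Bayesian updating are required together.***

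All proofs are in Appendix A.

## 2 Background and preliminaries

### 2.1 Setup

Inputs lie in the unit ball of $\mathbb R^d$ and labels in $\{\pm1\}$. A distribution $\mathcal D$ has *margin* $\gamma$ if some unit vector $u$ satisfies $Y\langle u,X\rangle\ge\gamma$ almost surely. The sample $S$ consists of $n$ independent draws from $\mathcal D$.

A classifier $f$ assigns to each input two probabilities $f(+1\mid x)$ and $f(-1\mid x)$ that sum to one. Deterministic classifiers are a special case. A *prior* $\mu$ is the law of a jointly measurable random classifier. It may depend on $n$, $d$ and $\gamma$, but not on $S$. The posterior is
$$\rho_S(df)\ \propto\ \prod_{(x,y)\in S}f(y\mid x)\,\mu(df).$$

**Definition 1 (Error rates).** Let $W(x,y)=\mathbb E_{f\sim\rho_S}[1-f(y\mid x)]$. The ***average error*** and the ***majority vote error*** are
$$L_{\rm avg}=\mathbb E_{\mathcal D}[W],\qquad L_{\rm MV}=\mathbb P_{\mathcal D}(W\ge1/2).$$
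For odd $K$, the vote of $K$ independent posterior samples has error $L_K=\mathbb E_{\mathcal D}\,\mathbb P(\mathrm{Bin}(K,W)>K/2)$. If $S$ has marginal likelihood zero, there is no posterior, and we set $W\equiv1$.

Thus $L_1=L_{\rm avg}$, and $L_{\rm MV}\le2L_K$ for every odd $K$.

**Definition 2 (Symmetric priors).** A prior is ***exchangeable*** if it is unchanged when the input coordinates are permuted. It is ***isotropic*** if it is unchanged by every orthogonal map of the inputs.

Isotropic priors are exchangeable, and both families are closed under mixtures. Examples include:

1. fully connected networks with i.i.d. first-layer weights, which are exchangeable, and are isotropic if those weights are centered Gaussians;
2. Gaussian processes with radial or dot-product kernels and any link function, which are isotropic;
3. models with i.i.d. coefficients, inclusion indicators or length scales for the features, which are exchangeable.

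### 2.2 Prior work

**Posterior ensembles and margins.** Haussler, Kearns and Schapire [HKS94] bound the errors of posterior samples and votes when the target is drawn from the prior. For arbitrary targets, PAC-Bayesian theory bounds the average error through the log marginal likelihood [McA99, See02], and these bounds extend to the Bayes point [BFY21]. On margin problems, PAC-Bayesian arguments give rates of order $\log n/(n\gamma^2)$ [LS02]. Grønlund, Kamma and Larsen [GKL20] show that such a logarithm is needed in bounds that hold for all large-margin classifiers. The SVM avoids it, even with high probability [HK21]. None of these results determines what the best prior can achieve.

**Other related studies.** Grünwald and Langford [GL07] construct priors for which Bayesian classification is inconsistent. Giordano, Ray and Schmidt-Hieber [GRS22] show that all Gaussian process priors are suboptimal for certain compositional regression problems. Closest in spirit is the work of Robins and Ritov [RR97], who give a semiparametric problem on which procedures that ignore the sampling design must fail. Symmetry has also been used to prove lower bounds for all equivariant algorithms [Ng04, AB22]. Those arguments apply equally to the SVM, so they cannot separate it from a posterior. To our knowledge, the best lower bound previously available for all symmetric priors was the minimax bound $\Omega(1/(n\gamma^2))$.

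Our proofs use Gaussian hypercontractivity [Nel73] and a Brascamp–Lieb inequality on the rotation group [CLL04, BCLM11]. They also use a version of the multi-slice invariance principle of Braverman, Khot, Lifshitz and Minzer [BKLM21], which we prove directly in the form we need.

## 3 Symmetry, average error, and the majority vote

### 3.1 Accurate members force the vote to err

One might expect a vote to improve as its members improve. Our main result shows that under a symmetric prior, a small average error forces the vote to make mistakes that the SVM avoids.

**Theorem 1.** *Let $0<\gamma\le1/8$ and $0<t\le n\gamma^2$. In every dimension $d\ge d_0(n,\gamma)$ there is a distribution with margin $\gamma$ such that, for every exchangeable prior, with probability at least $2/3$ over $S$,*
$$L_{\rm avg}\ge e^{-22(1+t)^2}\qquad\text{or}\qquad L_{\rm MV}\ge\frac{t}{125\,n\gamma^2}.$$

The mistakes in the second alternative occur at points with $W\ge5/8$, so tie-breaking plays no role.

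The hard distribution consists of a large cloud of positive points and a rare, weakly correlated cluster of negative points. Relative to the positive training points, a single negative point is a permuted copy of an unseen positive point. An ensemble with average error $\varepsilon$ must therefore use classifiers whose negative region has measure about $\varepsilon$ or less. Hypercontractivity shows that such a region, conditioned on containing $j$ points of the cluster, is unlikely to contain the next one until $j$ is of order $\sqrt{\log(1/\varepsilon)}/\gamma^2$.

The dimension used in our proof of Theorem 1 is at least exponential in $n$. For isotropic priors, a polynomial dimension suffices.

**Theorem 2.** *Let $0<\gamma\le1/8$, $t>0$ and $n\gamma^2\ge e^{350(1+t)^2}$. In every dimension $d\ge40n^2$ there is a distribution with margin $\gamma$ such that, for every isotropic prior, with probability at least $2/3$ over $S$,*
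$$L_{\rm avg}\ge e^{-350(1+t)^2}\qquad\text{or}\qquad L_{\rm MV}\ge\frac{t}{125\,n\gamma^2}.$$

### 3.2 Quantifying the loss to the support vector machine

Choosing $t$ turns these trade-offs into learning rates. Below, suprema range over distributions with margin $\gamma$, and expectations are over $S$.

**Corollary 1.** *There are absolute constants $c,C>0$ with the following property. Let $\gamma\le1/8$ and $n\gamma^2\ge C$. Suppose that the prior is exchangeable and $d\ge d_0(n,\gamma)$, or that it is isotropic and $d\ge40n^2$. Then:*

1. *The average error satisfies*
$$\sup_{\mathcal D}\mathbb E[L_{\rm avg}]\ge c\,\frac{\sqrt{\log(n\gamma^2)}}{n\gamma^2}.$$
2. *For every odd $K\le c\log(n\gamma^2)$,*
$$\sup_{\mathcal D}\mathbb E[L_K]\ge c\,\frac{\sqrt{\log(n\gamma^2)/K}}{n\gamma^2}.$$
3. *If $\sup_{\mathcal D}\mathbb E[L_{\rm avg}]\le\varepsilon\le c$, then*
$$\sup_{\mathcal D}\mathbb E[L_{\rm MV}]\ge c\,\frac{\sqrt{\log(1/\varepsilon)}}{n\gamma^2}.$$

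By the second statement, no ensemble with a bounded number of members matches the SVM. By the third, if the members learn at any polynomial rate in $n\gamma^2$, then even the infinite ensemble loses the full factor $\sqrt{\log(n\gamma^2)}$.

**Remark 1 (Other losses).** The log loss of the posterior predictive distribution is $\mathbb E_{\mathcal D}[-\log(1-W)]\ge L_{\rm avg}$. The first statement therefore also bounds this loss from below.

## 4 The rate is tight and symmetry is necessary

To confirm that Corollary 1 has the right order, it is enough to examine the simplest isotropic prior.

**Proposition 1.** *Let the prior be the law of $x\mapsto\operatorname{sign}\langle w,x\rangle$ with $w\sim N(0,I_d)$. For every distribution with margin $\gamma$,*
$$\mathbb E[L_{\rm avg}]\le\frac{\sqrt{\pi\left(1+\log(2+(n+1)\gamma^2)\right)}}{(n+1)\gamma^2}.$$

In high dimension, the best worst-case average error among exchangeable priors is therefore
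$$\Theta\!\left(\frac{\sqrt{\log(n\gamma^2)}}{n\gamma^2}\right),$$
and the same holds among isotropic priors. Depth, nonlinear kernels, heavy tails and hyperpriors can improve only the constant. Giving up symmetry improves the rate.

**Theorem 3.** *For every $d$ and $0<\gamma\le1$ there is a prior on deterministic classifiers such that, for every $n$ and every distribution with margin $\gamma$,*
$$\mathbb E[L_{\rm avg}]\le\frac5{n\gamma^2},\qquad\mathbb E[L_{\rm MV}]\le\frac{10}{n\gamma^2}.$$

This prior fixes an ordering of the input space and strongly favors labelings that follow the perceptron for as long as possible along it. It combines the standard encoding of a labeling by the mistakes of an online learner [FW95, BPS09] with a preference order on hypotheses, as in order compression schemes [DKSZ16].

**Remark 2 (Averaging over symmetries).** Averaging the prior of Theorem 3 over all rotations gives an isotropic prior, to which Corollary 1 applies. A mixture of priors can thus be suboptimal even though each component attains the optimal rate.

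## 5 Discussion and conclusion

We have determined the best rate at which samples from a symmetric posterior can learn large-margin problems, and shown that it is slower than the rate of the SVM. This does not conflict with classical decision theory, in which invariant problems often have invariant Bayes rules that are minimax. Those rules place a prior on the whole data distribution, whereas the models studied here place one on the classifier alone. Priors built from the observed inputs, and tempered posteriors, also lie outside our lower bounds.

The separation concerns rates, and we have not optimized the constants. Two questions remain open. First, does Theorem 1 hold in polynomial dimension? Second, can the infinite majority vote of a symmetric prior attain the rate $1/(n\gamma^2)$ when its members do not learn? Corollary 1 shows that their worst-case error would have to stay bounded away from zero, but it does not exclude such an ensemble.

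## References

- [AB22] E. Abbe and E. Boix-Adserà. On the non-universality of deep learning: quantifying the cost of symmetry. *NeurIPS*, 2022.
- [BCLM11] F. Barthe, D. Cordero-Erausquin, M. Ledoux and B. Maurey. Correlation and Brascamp–Lieb inequalities for Markov semigroups. *IMRN*, 2011.
- [BFY21] J. Bernstein, A. Farhang and Y. Yue. Kernel interpolation as a Bayes point machine. arXiv:2110.04274, 2021.
- [BKLM21] M. Braverman, S. Khot, N. Lifshitz and D. Minzer. An invariance principle for the multi-slice, with applications. *FOCS*, 2021.
- [BPS09] S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.
- [CLL04] E. Carlen, E. Lieb and M. Loss. A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. *J. Geom. Anal.*, 2004.
- [DKSZ16] M. Darnstädt, T. Kiss, H. U. Simon and S. Zilles. Order compression schemes. *Theoret. Comput. Sci.*, 2016.
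- [FW95] S. Floyd and M. Warmuth. Sample compression, learnability, and the Vapnik–Chervonenkis dimension. *Machine Learning*, 1995.
- [GKL20] A. Grønlund, L. Kamma and K. G. Larsen. Near-tight margin-based generalization bounds for support vector machines. *ICML*, 2020.
- [GL07] P. Grünwald and J. Langford. Suboptimal behavior of Bayes and MDL in classification under misspecification. *Machine Learning*, 2007.
- [GRS22] M. Giordano, K. Ray and J. Schmidt-Hieber. On the inability of Gaussian process regression to optimally learn compositional functions. *NeurIPS*, 2022.
- [HGC01] R. Herbrich, T. Graepel and C. Campbell. Bayes point machines. *JMLR*, 2001.
- [HK21] S. Hanneke and A. Kontorovich. Stable sample compression schemes: new applications and an optimal SVM margin bound. *ALT*, 2021.
- [HKS94] D. Haussler, M. Kearns and R. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning*, 1994.
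- [LS02] J. Langford and J. Shawe-Taylor. PAC-Bayes & margins. *NeurIPS*, 2002.
- [McA99] D. McAllester. Some PAC-Bayesian theorems. *Machine Learning*, 1999.
- [Nel73] E. Nelson. The free Markoff field. *J. Funct. Anal.*, 1973.
- [Ng04] A. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML*, 2004.
- [Nov62] A. Novikoff. On convergence proofs on perceptrons. *Symp. Math. Theory of Automata*, 1962.
- [Pré73] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math.*, 1973.
- [RR97] J. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 1997.
- [See02] M. Seeger. PAC-Bayesian generalisation error bounds for Gaussian process classification. *JMLR*, 2002.
- [Šid67] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *JASA*, 1967.
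- [VC74] V. Vapnik and A. Chervonenkis. *Theory of Pattern Recognition*. Nauka, 1974.

## Appendix A: Proofs of our main results

### A.1 A reduction shared by Theorems 1 and 2

Throughout Sections A.1–A.3, put
$$\tau=25\gamma^2<2/5,\qquad m=\lceil t/\tau\rceil\le n,\qquad\sigma=1+m\tau.$$
Then $\sigma^2\le2(1+t)^2$.

**The distribution.** Both proofs use distinct unit vectors $a_1,\dots,a_{2n}$ and $b_1,\dots,b_{33m^2}$ in $\mathbb R^{d-1}$. Every $a_i$ is orthogonal to every $b_l$, and distinct $b_l$ have a common inner product that is at least $\tau/2$. We identify a vector $z$ with the input $(1,z)/\sqrt2$.

The distribution $\mathcal D$ spreads mass $m/(4n)$ uniformly over the $b_l$, with label $-1$. It spreads the remaining mass uniformly over the $a_i$, with label $+1$. Since inputs determine labels, we drop the label from $W$.

To check the margin, let $v$ be the normalized sum of the $b_l$. Then $\langle v,a_i\rangle=0$ and $\langle v,b_l\rangle\ge\sqrt{\tau/2}$. The vector $w=(\sqrt{\tau/8},-v)$ satisfies $y\langle w,x\rangle\ge\sqrt\tau/4$ and $|w|^2\le17/16$. The margin is therefore at least $\sqrt{\tau/17}\ge\gamma$.

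Call $S$ *good* if it contains at most $m$ negative examples and they are all distinct. The expected number of negative examples is $m/4$, and the expected number of coinciding pairs among them is at most $1/1056$. By Markov's inequality, $S$ is good with probability at least $2/3$.

**Averaging over symmetries.** Fix a good sample, an unseen positive point $a$ and an unseen negative point. Renumber so that the negative examples are $b_1,\dots,b_j$ and the unseen negative point is $b_{j+1}$. In each proof we will choose a compact group $G$ of orthogonal maps that:

- preserves the prior;
- fixes every positive training point;
- realizes every permutation of the $b_l$;
- contains an element sending $b_1$ to $a$.

For uniform $g\in G$ and a measurable function $h$ with values in $[0,1]$, define
$$q_i=\mathbb E_g\prod_{l\le i}h(gb_l),\qquad q^+=\mathbb E_g\Big[h(ga)\prod_{l\le j}h(gb_l)\Big].$$
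Our goal is to find $0<\delta\le1/4$ such that, for every $h$,
$$q_{j+1}>q_j/4\quad\Longrightarrow\quad q^+\ge\delta q_j.\tag{1}$$
For $j=0$ this is immediate, since $q_0=1$ and $q^+=q_1$. The first lemma shows that (1) suffices.

**Lemma 1.** *If (1) holds for all the choices above, then every good sample satisfies $L_{\rm avg}\ge3\delta/64$ or $L_{\rm MV}\ge t/(125n\gamma^2)$.*

*Proof.* We may assume that the posterior exists. Let $\nu$ be the posterior given only the positive examples. It is $G$-invariant. Taking $h=f(-1\mid\cdot)$ with $f\sim\nu$ and averaging over $G$ gives
$$1-W(b_{j+1})=\frac{\mathbb E_\nu[q_{j+1}]}{\mathbb E_\nu[q_j]},\qquad W(a)=\frac{\mathbb E_\nu[q^+]}{\mathbb E_\nu[q_j]}.$$
Since $q_{j+1}\le q_j$, (1) implies $q_{j+1}\le q_j/4+q^+/\delta$ for every $h$. Hence
$$1-W(b)\le\frac14+\frac{W(a)}{\delta}$$
for every unseen positive point $a$ and unseen negative point $b$.

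The unseen positive points have mass at least $3/8$. If all of them have $W\ge\delta/8$, then $L_{\rm avg}\ge3\delta/64$. Otherwise every unseen negative point has $W\ge5/8$. These points have mass at least $m/(5n)\ge t/(125n\gamma^2)$. ∎

The next lemma extends the hypothesis of (1) from one new point to several.

**Lemma 2.** *If $q_{j+1}>q_j/4$, then $q_{j+i}\ge8^{-i}q_j$ for $1\le i\le4m$.*

*Proof.* Reweight $g$ by the density $\prod_{l\le j}h(gb_l)/q_j$. The variables $h(gb_l)$ with $l>j$ are then exchangeable, there are at least $32m$ of them, and their average $\bar h$ has mean greater than $1/4$.

Given the multiset of their values, they appear in uniformly random order. Each of the first $4m$ thus has conditional mean at least $(\bar h-1/8)_+$ given its predecessors. By Jensen's inequality, $q_{j+i}/q_j\ge\mathbb E[(\bar h-1/8)_+^i]\ge8^{-i}$. ∎

From now on $1\le j\le m$, and we write
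$$r=\frac{j\tau}{1+(j-1)\tau},\qquad\text{so that}\qquad1-r\ge\frac1{2\sigma}.\tag{2}$$

### A.2 Proof of Theorem 1

We need two lemmas. The first is a Gaussian version of (1). Let $Z_l=\sqrt\tau\,\Xi_0+\sqrt{1-\tau}\,\Xi_l$, where $\Xi_0,\Xi_1,\dots$ are independent standard Gaussian vectors of a common dimension.

**Lemma 3.** *Let $H$ and $h$ take values in $[0,1]$.*

*(a) If $\mathbb E[H(Z_1,\dots,Z_j)]=q$, then*
$$\mathbb E[H(Z_1,\dots,Z_j)H(Z_{j+1},\dots,Z_{2j})]\le q^{1+1/(4\sigma)}.$$

*(b) If $Q_i=\mathbb E\prod_{l\le i}h(Z_l)$, then $Q_{j+1}\le Q_1^{1/(4\sigma^2)}Q_j$.*

*Proof.* We use Nelson's theorem [Nel73] in its two standard forms. For standard Gaussian vectors $V,V'$ with correlation $\theta\in[0,1]$, and for $p\ge1$,
$$\big\|\mathbb E[F(V')\mid V]\big\|_p\le\|F\|_{1+(p-1)\theta^2},\qquad\mathbb E[F(V)F(V')]\le\|F\|_{1+\theta}^2.$$

(a) The normalized sums of the two groups are standard Gaussian vectors with correlation $r$. The two collections of deviations from the group means are independent of each other and of the pair of sums. Integrating them out leaves a function $F$ of the normalized sum, with values in $[0,1]$ and mean $q$. The expectation is at most $q^{2/(1+r)}$, and $2/(1+r)\ge1+1/(4\sigma)$ by (2).

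(b) Assume $Q_j>0$, and put $\phi=\mathbb E[h(Z_1)\mid\Xi_0]$, so that $Q_i=\mathbb E[\phi^i]$. Nelson's theorem gives $Q_j\le Q_1^{j/\sigma}$. Jensen's inequality under the density $\phi^j/Q_j$, followed by (a), gives
$$\left(\frac{Q_{j+1}}{Q_j}\right)^j\le\frac{Q_{2j}}{Q_j}\le Q_j^{1/(4\sigma)}\le Q_1^{j/(4\sigma^2)}.\qquad∎$$

The second lemma is the invariance principle (compare [BKLM21]). It replaces randomly permuted columns by independent columns.

Consider arrays with $s$ rows, where row $i$ has entries in a finite alphabet $\Sigma_i$. The columns form $J$ blocks of size $\ell$, and $G$ is the group of permutations within blocks. Let $P$ be a strictly positive law on the column patterns $\Sigma_1\times\dots\times\Sigma_s$. Fix an array $x$ in which each pattern $\omega$ occurs in each block a number of times within $\sqrt\ell$ of $\ell P(\omega)$.

Let $\Omega_i$ be the $G$-orbit of the row $x_i$, with the uniform measure. For $F_i:\Omega_i\to[0,1]$ and an arbitrary word $y$, let $\tilde F_i(y)$ be the average of $F_i$ over the points of $\Omega_i$ nearest to $y$ in Hamming distance. Finally, let $Y$ be an array with i.i.d. columns of law $P$.

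**Lemma 4.** *We have $\mathbb E[\tilde F_i(Y_i)]=\mathbb E_g[F_i(gx_i)]$, and*
$$\Big|\mathbb E_g\prod_iF_i(gx_i)-\mathbb E\prod_i\tilde F_i(Y_i)\Big|\le\epsilon_\ell M,$$
*where $M=\|F_1\|_2\|F_2\|_2$ if $s=2$, and $M=1$ otherwise. Here $\epsilon_\ell$ depends only on $P$, $J$ and $\ell$, and it tends to zero as $\ell\to\infty$.*

*Proof.* Implicit constants depend only on $P$ and $J$, and we take $\ell$ large. For an array $z$ with rows $z_i\in\Omega_i$, put $\Lambda(z)=\mathbb E_g\prod_iF_i(gz_i)$. By the Cauchy–Schwarz inequality, $0\le\Lambda(z)\le M$. Call $z$ *regular* if every pattern occurs at least $\ell\min P/2$ times in every block.

*Step 1: a single swap.* Let $z$ be regular, and obtain $z'$ by swapping two entries of one row, say the first, within a block. We claim that
$$|\Lambda(z)-\Lambda(z')|=O(\ell^{-3/4})M.\tag{3}$$
Write the two affected columns as $(\alpha,\omega)$ and $(\alpha',\omega')$, where $\alpha,\alpha'$ are the entries in the first row. If $\alpha=\alpha'$ or $\omega=\omega'$, then $z'$ lies in the orbit of $z$ and there is nothing to prove.

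Otherwise, define two kinds of triples of columns:

- a *matched* triple has patterns $(\alpha,\omega),(\alpha',\omega'),(\alpha',\omega')$;
- an *unmatched* triple has patterns $(\alpha,\omega'),(\alpha',\omega),(\alpha',\omega')$.

By regularity, the block contains $N=\Theta(\ell)$ disjoint triples, with $N$ divisible by $3$, of which $N/3$ are matched and the rest are unmatched. Choose them so that one matched triple contains both affected columns. In $z'$, exactly $N/3-1$ of these triples are matched, and the rest are unmatched.

Replace $g$ by $g\kappa$, where $\kappa$ independently and uniformly permutes the triples and the columns inside each triple. This does not change $\Lambda$. Now fix $g$. The first row is determined by the vector $\xi\in\mathbb Z_3^N$ of positions of $\alpha$ in the triples. The other rows are determined by the vector $\xi'\in\mathbb Z_3^N$ of positions of $\omega$. The product of the $F_i$ therefore has the form $\varphi(\xi)\psi(\xi')$, with the same functions $\varphi,\psi$ for $z$ and $z'$.

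The vector $\xi$ is uniform. Moreover $\xi'=\xi+\zeta$, where $\zeta$ is independent of $\xi$ and uniform among vectors with exactly $w$ zeros. Here $w=N/3$ for $z$ and $w=N/3-1$ for $z'$.

Convolution with the law of $\zeta$ has eigenvalues $\lambda_\chi=\mathbb E[\chi(\zeta)]$, indexed by the characters of $\mathbb Z_3^N$. These depend only on the support size $i$ of $\chi$. For $i=0$ the eigenvalue is $1$, and for $i=1$ it is $(3w/N-1)/2$. For both values of $w$, Parseval's identity gives
$$\sum_\chi|\lambda_\chi|^2=\frac1{\mathbb P(\mathrm{Bin}(N,1/3)=w)}=O(\sqrt N).$$
For $2\le i\le N$ there are $\binom Ni2^i\ge N^2$ characters of support size $i$, so their eigenvalues are $O(N^{-3/4})$.

The two convolution operators thus differ by $O(N^{-3/4})$ in operator norm. For fixed $g$, the two expectations differ by $O(N^{-3/4})\|\varphi\|_2\|\psi\|_2$. Averaging over $g$ and applying the Cauchy–Schwarz inequality proves (3).

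*Step 2: coupling.* Independently for each $i$, replace $Y_i$ by a uniformly chosen nearest point $\hat Y_i\in\Omega_i$. The law of $\hat Y$ is $G$-invariant. Hence $\hat Y_i$ is uniform on $\Omega_i$, which proves the first assertion. Invariance also gives $\mathbb E\prod_i\tilde F_i(Y_i)=\mathbb E[\Lambda(\hat Y)]$.

By Chebyshev's inequality, with probability $1-O(\ell^{-1/3})$ all the pattern counts of $Y$ are within $\ell^{2/3}$ of those of $x$. On this event, some $gx$ differs from $Y$ in $O(\ell^{2/3})$ entries. Since $gx_i\in\Omega_i$, it also differs from $\hat Y$ in $O(\ell^{2/3})$ entries.

Corresponding rows of $gx$ and $\hat Y$ have the same symbol counts in each block. The two arrays are therefore joined by $O(\ell^{2/3})$ swaps, and all intermediate arrays are regular. By (3), $|\Lambda(\hat Y)-\Lambda(x)|=O(\ell^{-1/12})M$ on this event. Off the event, the difference is at most $M$. ∎

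We can now prove the theorem.

*Proof of Theorem 1.* Let $P_0$ be the law of the signs of $33m^2$ standard Gaussian variables with common correlation $\tau$. It is strictly positive, exchangeable and invariant under a global sign change.

For a large integer $k$, form an array with $2n+33m^2$ rows that contains each column
$$(\alpha,\beta)\in\{\pm1\}^{2n}\times\{\pm1\}^{33m^2}$$
exactly $\lfloor kP_0(\beta)\rfloor$ times. Its rows, normalized and padded with zeros, are the $a_i$ and the $b_l$. For large $k$ the rows are distinct. Every $a_i$ is orthogonal to every $b_l$. The common inner product of the $b_l$ tends to $(2/\pi)\arcsin\tau>\tau/2$ as $k\to\infty$.

Given the unseen point $a$, group the columns into $J=2^{2n-1}$ blocks according to their entries in the other positive rows. Let $G$ permute coordinates within these blocks. It fixes all positive training points, and it realizes every permutation of the $b_l$ because $P_0$ is exchangeable. The row $a$ and all the rows $b_l$ are balanced in each block, so they lie in one orbit. Thus $G$ meets the requirements of Section A.1.

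Each block has size $\ell=2k+O(1)$. Its pattern counts for the rows $(a,b_1,b_2,\dots)$ are within $O(1)$ of $\ell$ times the product of the uniform law and $P_0$. Set
$$\delta=\tfrac12\,5^{-4\sigma^2},\qquad q_*=(8^{-m}/2)^{4\sigma},\qquad\epsilon=\delta q_*/100.$$
We will apply Lemma 4 with finitely many laws $P$. Choose $k$ so large that the lemma applies with $\epsilon_\ell\le\epsilon$ in every case. This choice depends only on $n$, $m$ and $\gamma$. Since $m\le n$, it determines a dimension $d_0(n,\gamma)$.

Suppose that $q_{j+1}>q_j/4$. We first show that $q_j$ is not too small. Regard $(b_1,\dots,b_j)$ and $(b_{j+1},\dots,b_{2j})$ as two rows over the alphabet $\{\pm1\}^j$. They have the same orbit. Apply Lemma 4 with both functions equal to the product $H$ of $h$ over the $j$ components. This function has mean $q_j$, and $\|H\|_2^2\le q_j$.

The independent array can be realized as the coordinatewise signs of $Z_1,\dots,Z_{2j}$. Lemmas 2, 4 and 3(a) therefore give
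$$8^{-m}q_j\le q_{2j}\le q_j^{1+1/(4\sigma)}+\epsilon q_j.$$
Since $\epsilon\le8^{-m}/2$, it follows that $q_j\ge q_*$.

Next, apply Lemma 4 to the individual rows. Write $Q_i=\mathbb E\prod_{l\le i}\tilde h(\operatorname{sign}Z_l)$. In the independent array, the row corresponding to $a$ is independent of the others, so
$$|q_j-Q_j|\le\epsilon,\qquad|q_{j+1}-Q_{j+1}|\le\epsilon,\qquad|q^+-Q_1Q_j|\le\epsilon.$$
As $\epsilon\le q_j/100$, the first two bounds imply $Q_{j+1}\ge Q_j/5$. Lemma 3(b) then gives $Q_1\ge5^{-4\sigma^2}=2\delta$. Hence
$$q^+\ge2\delta(q_j-\epsilon)-\epsilon\ge\delta q_j,$$
which is (1). Lemma 1 completes the proof, because $3\delta/64\ge e^{-11\sigma^2}\ge e^{-22(1+t)^2}$. ∎

### A.3 Proof of Theorem 2

For rotations, we replace the invariance principle by a Brascamp–Lieb inequality from [BCLM11], whose method goes back to [CLL04]. We recall its short proof. Matrix norms are Frobenius norms.

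**Lemma 5.** *Let $E_1,E_2,\dots$ be finitely many subspaces of a Euclidean space $U$, and let $\Pi_l$ be the projection onto $E_l^\perp$. Suppose that the numbers $c_l>0$ satisfy*
$$\sum_lc_l\left(\|A\|^2-\|\Pi_lA\Pi_l\|^2\right)\le\|A\|^2\quad\text{for all antisymmetric }A.\tag{4}$$
*If $F_l:SO(U)\to[0,1]$ depends only on the restriction of $g$ to $E_l$, then $\mathbb E_g\prod_lF_l^{c_l}\le\prod_l(\mathbb E_gF_l)^{c_l}$.*

*Proof.* By approximation, assume that the $F_l$ are smooth and positive. For a smooth positive density $u$ on $SO(U)$, let $u_l$ be its average over right translations by $SO(E_l^\perp)$. The Lie algebra of this subgroup is $\{A:A=\Pi_lA\Pi_l\}$.

The gradient of $u_l$ is an average of rotated copies of the component of $\nabla u$ orthogonal to this Lie algebra. Write $I(u)=\mathbb E[\|\nabla u\|^2/u]$. By convexity of $(A,s)\mapsto\|A\|^2/s$,
$$I(u_l)\le\mathbb E\big[(\|\nabla u\|^2-\|\Pi_l(\nabla u)\Pi_l\|^2)/u\big].$$
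So (4) gives $\sum_lc_lI(u_l)\le I(u)$.

The heat flow commutes with right translations, and $\operatorname{Ent}(u)=\mathbb E[u\log u]$ is the integral of $I$ along the flow. Hence $\sum_lc_l\operatorname{Ent}(u_l)\le\operatorname{Ent}(u)$. For $u\propto\prod_lF_l^{c_l}$, the variational formula for entropy now gives
$$\log\mathbb E\prod_lF_l^{c_l}=\sum_lc_l\,\mathbb E[u_l\log F_l]-\operatorname{Ent}(u)\le\sum_lc_l\log\mathbb E[F_l].\qquad∎$$

If $E_l$ is spanned by a unit vector $v_l$, the bracket in (4) equals $2|Av_l|^2$. In that case, (4) holds whenever
$$\sum_lc_l\,v_lv_l^\top\preceq\tfrac12I.\tag{5}$$

*Proof of Theorem 2.* Take orthonormal vectors $a_1,\dots,a_{2n},e_0,e_1,\dots,e_{33m^2},e_*$. They fit in $\mathbb R^{d-1}$ because $d\ge40n^2$. Put $b_l=\sqrt\tau\,e_0+\sqrt{1-\tau}\,e_l$.

Let $U$ be spanned by all the vectors $e$ together with $n$ unseen positive points, including $a$. Let $G=SO(U)$, acting trivially on $U^\perp$. The spare vector $e_*$ lets us correct determinants, so $G$ meets the requirements of Section A.1. Suppose that $q_{j+1}>q_j/4$.

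*Step 1: a lower bound on $q_j$.* Split $\{1,\dots,5j\}$ into five sets $I_l$ of size $j$, and let $E_l=\operatorname{span}\{b_i:i\in I_l\}$. Then $\Pi_l=R_l+v_lv_l^\top$, where $R_l$ projects onto the orthogonal complement of $e_0$ and $\{e_i:i\in I_l\}$, and
$$v_l=\sqrt{1-r}\,e_0-\sqrt r\,\bar e_l,\qquad\bar e_l=j^{-1/2}\sum_{i\in I_l}e_i.$$

For antisymmetric $A$, let $A'$ be its compression to $e_0^\perp$, and let $z=Ae_0$. Then $\|A\|^2=\|A'\|^2+2|z|^2$, and
$$\|\Pi_lA\Pi_l\|^2=\|R_lAR_l\|^2+2|R_lAv_l|^2\ge\|R_lA'R_l\|^2+(1-r)|R_lz|^2-2|A'\bar e_l|^2.$$
Each entry of $A'$ survives at least three of the five projections. Each entry of $z$ survives at least four. The vectors $\bar e_l$ are orthonormal. Summing over $l$ therefore gives
$$\sum_l\|\Pi_lA\Pi_l\|^2\ge\|A'\|^2+4(1-r)|z|^2\ge(1-r)\|A\|^2.$$

Thus (4) holds with $c_l=1/(4+r)$. Take $F_l=\prod_{i\in I_l}h(gb_i)$, and note that $F_l\le F_l^{c_l}$. Lemmas 2 and 5 yield
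$$8^{-4j}q_j\le q_{5j}\le q_j^{5/(4+r)}\le q_j^{1+(1-r)/5}.$$
By (2), $\log(1/q_j)\le84j\sigma$.

*Step 2: a lower bound on $q_1$.* The Gram matrix of $b_1,\dots,b_j$ has largest eigenvalue at most $\sigma$, so these vectors satisfy (5) with $c_l=1/(2\sigma)$. Lemma 5 gives $q_j\le q_1^{j/(2\sigma)}$. Combined with Step 1, this yields $q_1\ge e^{-168\sigma^2}$.

*Step 3: the positive points.* The $n$ unseen positive points in $U$ satisfy (5) with $c_l=1/2$. Summing over these points and using $e^{-h}\le1-h/2$, we get
$$\mathbb E_g\exp\Big(-\tfrac12\sum_ih(ga_i)\Big)\le(1-q_1/2)^{n/2}\le e^{-nq_1/4}.$$
Reweight $g$ by the density $\prod_{l\le j}h(gb_l)/q_j$, which is at most $1/q_j$. By symmetry, each $h(ga_i)$ then has mean $q^+/q_j$. Jensen's inequality gives
$$\exp\Big(-\frac{nq^+}{2q_j}\Big)\le\frac{e^{-nq_1/4}}{q_j}.$$
Using $j\le\sigma/\tau$ and $n\gamma^2\ge e^{175\sigma^2}$, we conclude that
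$$\frac{q^+}{q_j}\ge\frac{q_1}2-\frac{168j\sigma}n\ge\frac{e^{-168\sigma^2}}2-\frac{7\sigma^2}{n\gamma^2}\ge\frac{e^{-168\sigma^2}}4.$$
This is (1) with $\delta=e^{-168\sigma^2}/4$. Lemma 1 completes the proof, because $3\delta/64\ge e^{-175\sigma^2}\ge e^{-350(1+t)^2}$. ∎

### A.4 Proof of Corollary 1

Write $x=n\gamma^2$. Given $\eta\in[1/x,e^{-1400}]$, define $t$ by $350(1+t)^2=\log(1/\eta)$. Then $1\le t\le x$ and $t\ge\sqrt{\log(1/\eta)/1400}$. Theorem 1 or Theorem 2 provides a distribution on which, with probability at least $2/3$,
$$L_{\rm avg}\ge\eta\qquad\text{or}\qquad L_{\rm MV}\ge c_1\sqrt{\log(1/\eta)}/x,\tag{6}$$
where $c_1>0$ is an absolute constant.

For odd $K\le(\log x)/2800$, take $\eta=x^{-1/(2K)}$. Under the first alternative,
$$L_K\ge\mathbb E_{\mathcal D}[W^K]\ge L_{\rm avg}^K\ge x^{-1/2}\ge\sqrt{\log x}/x.$$
Under the second, use $L_K\ge L_{\rm MV}/2$. This proves the second statement, and the case $K=1$ proves the first.

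For the third statement, take $\eta=\max\{3\varepsilon,1/x\}$. By Markov's inequality, the first alternative in (6) has probability at most $1/3$. The second therefore has probability at least $1/3$. The first statement gives $\varepsilon\ge x^{-2}$ for large $x$, so $\log(1/\eta)\ge\frac12\log(1/\varepsilon)$ once $c$ is small and $C$ is large. ∎

### A.5 Proofs of the upper bounds

Both proofs use the leave-one-out argument of [VC74]. Given $N=n+1$ examples, let $\epsilon_i$ be the value of $W$ at example $i$ under the posterior of the other $n$. Since the examples are i.i.d.,
$$\mathbb E[L_{\rm avg}]=\frac1N\,\mathbb E\sum_i\epsilon_i.$$
It is therefore enough to bound $\sum_i\epsilon_i$ for every sample with margin $\gamma$.

*Proof of Proposition 1.* Let $z_i=y_ix_i/|x_i|$, and let $u$ be a unit vector with $\langle u,z_i\rangle\ge\gamma$ for all $i$. Repeated vectors have $\epsilon_i=0$, and deleting extra copies can only increase the sum. So we may assume that the $z_i$ are distinct.

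Let $\mu$ be the standard Gaussian measure and $V=\{w:\langle w,z_i\rangle>0\text{ for all }i\}$. Let $\bar w$ be the mean of $\mu$ conditioned on $V$. Let $\lambda_i$ be the Gaussian surface measure of the part of $\partial V$ in $z_i^\perp$, divided by $\mu(V)$. The divergence theorem gives $\bar w=\sum_i\lambda_iz_i$, so $\gamma\sum_i\lambda_i\le|\bar w|$.

Let $p_i$ be the density of $\langle w,z_i\rangle$ under the posterior without example $i$. If $\epsilon_i>0$, then $\lambda_i=p_i(0)/(1-\epsilon_i)$. Marginals of log-concave functions are log-concave [Pré73], so $p_i(s)e^{s^2/2}$ is log-concave. On at least one side of zero, we thus have $p_i(s)\le p_i(0)e^{-s^2/2}$. It follows that $\epsilon_i(1-\epsilon_i)\le\sqrt{\pi/2}\,p_i(0)$, that is, $\epsilon_i\le\sqrt{\pi/2}\,\lambda_i$.

Jensen's inequality gives
$$e^{|\bar w|^2}\le\mathbb E[e^{\langle\bar w,w\rang}\mid V]\le e^{|\bar w|^2/2}/\mu(V).$$
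Combining these bounds,
$$\sum_i\epsilon_i\le\frac{\sqrt{\pi\log(1/\mu(V))}}{\gamma}.$$

It remains to bound $\mu(V)$. Put $s^2=2\log(2+N\gamma^2)$ and $B=\{w:|\langle w,z_i\rangle|<s\text{ for all }i\}$. Then $V\supseteq su/\gamma+B$, and the symmetry of $B$ gives $\mu(V)\ge e^{-s^2/(2\gamma^2)}\mu(B)$.

The Gaussian measure of an intersection of symmetric slabs is at least the product of their measures [Šid67]. Hence $\mu(B)\ge(1-e^{-s^2/2})^N\ge e^{-1/\gamma^2}$. Therefore $\log(1/\mu(V))\le(1+\log(2+N\gamma^2))/\gamma^2$, which proves the claim. ∎

*Proof of Theorem 3.* Fix a $\gamma/2$-net $p_1,\dots,p_M$ of the unit ball, and round every input to a nearest net point by a fixed rule. The rounded examples have margin $\gamma/2$.

Each set $T\subseteq\{1,\dots,M\}$ defines a labeling of the net, and hence a classifier, as follows. Start from $w=0$ and visit the net points in order. At $p_l$, predict $\operatorname{sign}\langle w,p_l\rangle$, with $\operatorname{sign}0=+1$.

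- If $l\notin T$, assign the predicted label.
- If $l\in T$, assign the opposite label $y$ and replace $w$ by $w+yp_l$.

This is a bijection between sets and labelings. Give the labeling defined by $T$ a prior mass proportional to $M^{-\operatorname{rk}(T)}$, where $\operatorname{rk}(T)=\sum_{l\in T}2^{M-l}$.

Ranks order the sets lexicographically. The consistent set of least rank, denoted $T(S)$, therefore includes an index only when the sample forces it to. In other words, $T(S)$ is the set of mistakes made by the perceptron in one ordered pass over the distinct rounded examples. The perceptron makes at most $4/\gamma^2$ mistakes on points of the unit ball with margin $\gamma/2$ [Nov62], so $|T(S)|\le4/\gamma^2$. Since ranks are distinct integers, all other consistent labelings together have posterior mass at most $1/M$.

Now consider $N$ examples. If example $i$ shares its net point with another example, then $\epsilon_i=0$. At most $M$ examples remain. If the index of such an example's net point is not in $T(S)$, then deleting the example leaves $T(S)$ unchanged, and so $\epsilon_i\le1/M$. Thus
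$$\sum_i\epsilon_i\le\frac4{\gamma^2}+1\le\frac5{\gamma^2}.$$
This proves the bound on $\mathbb E[L_{\rm avg}]$, and $L_{\rm MV}\le2L_{\rm avg}$ gives the bound for the vote. ∎
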